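# Too many trends: Near-minimax rates and uniform bootstrap bands for additive models with many Gaussian random walk covariates

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G09, 62G15, 62M10

**Keywords:** Additive model; Integrated covariates; Concurvity; Minimax rate; Bootstrap; Confidence bands

## Abstract

This paper studies one component of an additive mean regression on $d$ Gaussian random walks, where $d$ grows with the sample size $n$. The correlation matrix of the increments has eigenvalues bounded away from zero. The components are Lipschitz with Hölder smoothness $\beta>1$. Given the covariates, the errors are independent, centered, nondegenerate and sub-Gaussian. Up to logarithmic factors, the minimax rate for uniform estimation on the inner part of the observed range is
$$n^{-\beta/(4\beta+2)}+d/\sqrt n .$$
We prove the lower bound for all $2\le d\le n$. We prove the upper bound for $d\le n^\gamma$, with $\gamma<1/3$ if the correlations are known and $\gamma<(\beta-1)/(2\beta+2)$ otherwise. In these ranges a sign bootstrap gives a uniform band of this width with asymptotically exact coverage. With known correlations, or with $\beta\ge4$, the one-covariate rate is therefore lost at $d=n^{(\beta+1)/(4\beta+2)}$, up to logarithms.

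## 1. Introduction

Additive models are used because each component can be drawn, with a confidence band, almost as precisely as if the other components were known. The model is
$$Y_t=\sum_{j=1}^d m_j(X_{tj})+\varepsilon_t,\qquad t=1,\dots,n. \tag{1}$$
For independent observations, the one-dimensional rate goes back to Stone [19]. Growing dimension is treated in [8,9], and simultaneous bands in [10,12].

Härdle, Ritov and Wang [10] calibrate bands for additive spline estimates by randomizing signs. They let $d$ grow as fast as $n^{2/3}$, and they apply the method to a regression of a stock index on oil, currency, bond and real estate series. Such series are usually modeled as integrated processes, which their theory does not cover. These two features of their work raise one question: how many integrated covariates can an additive model contain before a single component loses its one-dimensional precision?

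For one integrated covariate much is known. Pointwise limits are given in [11,21], uniform rates on most of the observed range in [7], and bands in [14]. A random walk visits a unit interval about $\sqrt n$ times, so the rate is $n^{-\beta/(4\beta+2)}$. Dong and Linton [6] add a time trend and a stationary covariate. Schienle [18] treats a fixed number of nonstationary covariates under pairwise recurrence; see also [15]. Pairs of random walks, however, return to a fixed square only about $\log n$ times. None of these works determines the effect of growing $d$. Phillips [16] gives a reason to expect one: many unrelated random walks can reproduce a given trend in a linear regression.

We determine this effect for the additive model. Spline transformations of the other $d-1$ covariates can imitate a component up to a relative mean square error of order $d^{-2}$, and no better, apart from logarithms (Theorem 3.1). This adds $d/\sqrt n$ to the estimation error. No procedure avoids that term, however smooth the components are (Theorem 3.2). In the ranges stated in the abstract, spline least squares and a sign bootstrap attain the resulting rate (Theorem 3.3). For twice differentiable components and known correlations, the rate is $n^{-1/5}+d/\sqrt n$ up to logarithms, with a transition at $d=n^{3/10}$. At $d=n^{2/3}$, uniformly consistent estimation is impossible.

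Section 2 describes the model and the band. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. Model and bootstrap confidence sets

Write $\Lambda=\log n$. For an interval $J$, let $\bar g_J$ and $\operatorname{Var}_J(g)$ be the mean and variance of $g$ under the uniform law on $J$.

### 2.1. Additive models with integrated covariates

We call $X$ a *regular Gaussian walk* if $X_0=0$ and its increments are independent $N(0,\Sigma)$ vectors, where $\Sigma_{jj}=1$ and $\lambda_{\min}(\Sigma)\ge2\sigma^2$ for a fixed $\sigma>0$. The largest eigenvalue is unrestricted, so common factors are allowed.

The target is $m_1$, normalized by $\int_0^1m_1=0$. The intercept is absorbed in $m_2$. Following [7], we fix $\rho\in(0,1)$ and work on
$$I(X)=\Big[\rho\min_{0\le t\le n}X_{t1},\ \rho\max_{0\le t\le n}X_{t1}\Big].$$

Let $\mathcal S$ consist of all $g=(g_1,\dots,g_d)$ whose entries are polynomials of degree at most $q$ on each cell $[kb,(k+1)b)$, $k\in\mathbb Z$. No continuity is imposed at the knots. Put $g_+(x)=\sum_jg_j(x_j)$.

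### 2.2. Coupled covariates

We regress on working covariates $Z$, indexed by a number $a\ge0$. For $a=0$ we take $Z=X$.

For $a>0$, let $X$ be a regular Gaussian walk with known $\Sigma$. Stack it into a vector with covariance $\mathbf C=(t\wedge u)_{t,u}\otimes\Sigma$. Draw an independent standard normal vector $\xi$ and set
$$U=a\mathbf C^{-1}X+(\mathrm{Id}-a^2\mathbf C^{-1})^{1/2}\xi,\qquad Z=X-aU. \tag{2}$$
This is defined for small $a$, because $(t\wedge u)_{t,u}\succeq\mathrm{Id}/4$. A covariance calculation shows that $U$ is standard normal and independent of $Z$. This is Gaussian data fission [13], applied to the covariates.

Given $Z$, the regression remains additive. Its components are $m_j^a=m_j*N(0,a^2)$, which splines approximate very accurately. The coupling thus turns approximation error into independent noise.

### 2.3. The estimator and the sign bootstrap

Let $h=(\sqrt n\Lambda^{20})^{-1/(2\beta+1)}$ and $K_h=h^{-1}K(\cdot/h)$. Choose $K$, supported on $[-1,1]$, so that $K_h*P^a=P$ for all polynomials $P$ of degree at most $\beta$. This is a triangular system for the moments of $K$. For $a\le h$ it has a uniformly bounded polynomial solution. Define
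$$\theta_x(f)=K_h*f(x)-\int_0^1K_h*f .$$

Split the times into $G=\lceil\Lambda^{10}\rceil$ groups $\mathcal N_i=\{t\le n:t\equiv i \bmod G\}$. In group $i$, let $\omega_i(x)$ be the vector of least Euclidean norm such that
$$\sum_{t\in\mathcal N_i}\omega_{it}(x)g_+(Z_t)=\theta_x(g_1)\qquad\text{for all }g\in\mathcal S. \tag{3}$$
Then $\hat m^{(i)}(x)=\sum_t\omega_{it}(x)Y_t$ equals $\theta_x$ applied to the first component of any least squares fit in that group. We will show that (3) is solvable with probability tending to one. Otherwise, define the procedure arbitrarily.

Let $s_i(x)$ be the larger of $\|\omega_i(x)\|$ and the median of these $G$ norms. Put
$$\hat m_1(x)=\frac{\sum_i\hat m^{(i)}(x)/s_i(x)}{\sum_i1/s_i(x)},\qquad s(x)=\frac{\sqrt G}{\sum_i1/s_i(x)} .$$
Compute these on the grid $I(Z)\cap n^{-1}\mathbb Z$, and extend them to $I(Z)$ by using the nearest grid point. With independent fair signs $\zeta_i$, let $c^*_\alpha$ be the conditional $1-\alpha$ quantile of
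$$S^*=\max_x\Big|G^{-1/2}\sum_i\zeta_i\{\hat m^{(i)}(x)-\hat m_1(x)\}/s_i(x)\Big| .$$
The band is
$$\hat m_1(x)\pm c^*_\alpha s(x),\qquad x\in I(Z). \tag{4}$$
In [10] the signs act on residuals. Here they act on group estimates, as in [2], because observations in rarely visited cells can have leverage one.

### 2.4. Where does the dimension enter?

The following count is only a heuristic. A function with $k$ oscillations over the range of a random walk oscillates about $k^2$ times when read along the walk. The nuisance components supply about $dk$ such functions. While $dk>k^2$, they can imitate any time series at that resolution. Time frequencies up to $d^2$ are therefore lost. A random walk has a fraction $d^{-2}$ of its energy at higher frequencies. This leaves an effective sample size of $n/d^2$ for the large-scale shape of $m_1$.

## 3. Main results

**Assumptions**

**C.1** $X_t=V_t+\sigma W_t$, where $W$ consists of $d$ independent standard Gaussian walks, $V$ is independent of $W$, and $V_0=W_0=0$. With probability tending to one, $|V_{tj}-V_{uj}|\le\Lambda|t-u|^{1/2}$ for all $t,u,j$, and $\max_t|X_{t1}-B_t|\le\Lambda^2$ for a standard Brownian motion $B$.

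**C.2** Let $\beta>1$ and $k=\lceil\beta\rceil-1$. Each $m_j$ satisfies $|m_j'|\le1$ and $|m_j^{(k)}(x)-m_j^{(k)}(y)|\le|x-y|^{\beta-k}$ on $\mathbb R$.

**C.3** Given $X$, the errors are independent, and the law of $\varepsilon_t$ depends only on $(t,X_t)$. It has mean zero, variance at least $c_0>0$, and $E\{\exp(\varepsilon_t^2/C_0)\mid X\}\le2$.

**C.4** $2\le d\le n^\gamma$ and $b=n^{-\nu}$, and one of the following holds.

(a) $\gamma<\frac{\beta-1}{2\beta+2}$. We take $a=0$, $\frac{1+2\gamma}{2\beta}<\nu<\frac12-\gamma$ and $q\ge\beta$.

(b) $\gamma<\frac13$ and $X$ is a regular Gaussian walk with known $\Sigma$. We take $a=n^{-1/6}$, $\frac16<\nu<\frac12-\gamma$ and $q(\nu-\frac16)\ge2$.

Regular Gaussian walks satisfy C.1 on an enlarged probability space. The decomposition in C.1 is not observed, and $V$ need not be Gaussian or Markov. C.2 allows unbounded components, including linear ones. C.3 allows skewness and heteroscedasticity with no smoothness in the covariates.

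Put
$$r_n=n^{-\beta/(4\beta+2)}+d/\sqrt n .$$
Constants $c,C$ depend only on $\rho$, $q$ and the fixed quantities in the assumptions.

**Theorem 3.1.** *Assume C.1. Let $2\le d\le n^\gamma$ with $\gamma<1/2$, let $b=n^{-\nu}$ with $0<\nu<1/2-\gamma$, and let $q$ be a sufficiently large constant. With probability tending to one,*
$$\Lambda^{-C}d^{-2}\ \le\ \inf_{g\in\mathcal S:\ \operatorname{Var}_{I(X)}(g_1)>0}\ \frac{n^{-1}\sum_{t=1}^ng_+(X_t)^2}{\operatorname{Var}_{I(X)}(g_1)}\ \le\ \Lambda^{C}d^{-2}.$$

**Theorem 3.2.** *Assume C.1 and $2\le d\le n$. Let the errors be i.i.d. $N(0,1)$ and independent of $X$. Then*
$$\liminf_{n\to\infty}\ \inf_{\tilde m}\ \sup_{m}\ P\Big\{\sup_{I(X)}|\tilde m-m_1|\ge\Lambda^{-C}r_n\Big\}\ge\frac12 .$$
*The supremum is over C.2. The estimator $\tilde m$ may be randomized and may use the law of $X$. Moreover, any band on $I(X)$ with coverage at least $1-\alpha-o(1)$ throughout C.2 has, for some $m$, maximal width at least $\Lambda^{-C}r_n$ with probability at least $1-2\alpha-o(1)$.*

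**Theorem 3.3.** *Assume C.1–C.4 and fix $\alpha\in(0,1)$. Uniformly over C.2 and C.3,*
$$P\big\{|\hat m_1(x)-m_1(x)|\le c_\alpha^*s(x)\ \text{ for all }x\in I(Z)\big\}\to1-\alpha ,$$
*and, with probability tending to one,*
$$\sup_{I(Z)}|\hat m_1-m_1|+\sup_{I(Z)}c_\alpha^*s\le\Lambda^Cr_n .$$

**Remark 1.** If $I(Z)$ is formed with a slightly larger $\rho$, it contains $I(X)$ with probability tending to one. So $r_n$ is the minimax rate under C.4, up to logarithms, both for estimation and for the width of a band. Its two terms meet at
$$d=n^{(\beta+1)/(4\beta+2)} .$$
This exponent lies strictly inside the range of C.4(b) for every $\beta>1$, and strictly inside that of C.4(a) for $\beta\ge4$.

**Remark 2.** The ratio in Theorem 3.1 measures concurvity [1]. Up to logarithms it does not depend on the mesh, although the number of spline coefficients on the observed ranges may be as large as $n^{1-\epsilon}$ for any fixed $\epsilon>0$.

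**Remark 3.** The term $d/\sqrt n$ in Theorem 3.2 is obtained with a linear $m_1$ and infinitely differentiable nuisance components. The errors are symmetric, so the bound also applies to median regression and to robust regression with an even loss.

## 4. Conclusion

With integrated covariates, additivity preserves the one-dimensional rate only up to an explicit polynomial dimension. Under C.1–C.4, the further cost is $d/\sqrt n$ up to logarithms, and the band (4) attains it.

The logarithmic powers in the proofs are large and have not been optimized, so the theorems identify exponents and say little about moderate samples. Matching upper bounds outside C.4, for quantile loss, or with endogenous errors are not proved here.

## Appendix. Proofs

### A.1. Preliminaries

Call a probability *negligible* if it is at most $Ce^{-c\Lambda^2}$. This property survives unions of polynomially many events. We may restrict attention to paths $V$ obeying the increment bound in C.1. Outside a negligible event, $W$ obeys the same bound, and so
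$$|X_{tj}-X_{uj}|\le C\Lambda|t-u|^{1/2}. \tag{A.1}$$

Let $L(x)$ be the occupation density of $B$ on $[0,n]$. It is continuous, and it is positive on the interior of the range of $B$ [17]. Lévy's identity and the strong Markov property give $P\{L(x)>z\}=P\{|B_n|>|x|+z\}$. Hence
$$E\operatorname{Leb}\{x:0<L(x)\le z\}\le2z. \tag{A.2}$$
Write $I=I(X)$. By Brownian scaling, the following hold with probability tending to one: $[0,1]\subset I$, $\sqrt n/\Lambda\le|I|\le\Lambda\sqrt n$, and $L\ge2\sqrt n/\Lambda$ within distance $\sqrt n/\Lambda$ of $I$.

We use the matrix Chernoff inequality [20, Theorem 1.1] in the following form. Let $\mathcal E$ be a positive definite quadratic form in dimension $p$. Let $Q_k$ be independent quadratic forms with $0\le Q_k\le R\mathcal E$ and $\sum_kEQ_k\ge\mu\mathcal E$. Then
$$P\Big\{\sum_kQ_k\ge\mu\mathcal E/2\Big\}\ge1-pe^{-\mu/(8R)}. \tag{A.3}$$

Suppose that $J_1,\dots,J_M$ are intervals of equal length and that consecutive ones overlap by half. Comparing each mean with the mean on an overlap and applying Cauchy–Schwarz gives
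$$\max_{i,k}|\bar g_{J_i}-\bar g_{J_k}|^2\le CM\sum_i\operatorname{Var}_{J_i}(g). \tag{A.4}$$

**Lemma A.1.** *For a fixed interval $J$, each of the following bounds fails with negligible probability.*

*(i) If $S\subset\{1,\dots,n\}$ is a function of $V$ and the walks $W_{\cdot k}$, $k\ne j$, then*
$$\#\{t\in S:X_{tj}\in J\}\le\Lambda^2(1+|J||S|^{1/2}).$$

*(ii) If $|J|\ge1$, and $e_t\in[-1,1]$ are constants whose partial sums are bounded by $\ell\ge1$, then*
$$\Big|\sum_{t\le n}e_t\mathbf 1(B_t\in J)\Big|\le\Lambda^2|J|(n\ell)^{1/4}.$$

**Proof.** We use the standard John–Nirenberg argument. Let $A_t$ be adapted, with $A_0=0$, $|A_t-A_{t-1}|\le M$ and $E_t|A_n-A_t|\le M$. The conditional mean absolute increment between two stopping times is at most $2M$. After any stopping time, a further displacement of $4M$ therefore has conditional probability at most $1/2$. Iterating gives $P(|A_n|>5kM)\le2^{-k}$.

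For (i), condition on $V$ and the other walks. Then $P_u(X_{tj}\in J)\le C|J|(t-u)^{-1/2}$, so we can take $M=C(1+|J||S|^{1/2})$.

For (ii), the function $p(t)=P_u(B_t\in J)$ is at most $|J|(t-u)^{-1/2}$. Its increments are at most $C|J|(t-u)^{-3/2}$ in absolute value. Sum directly up to $u+\ell$, and by parts afterwards, to get $|\sum_{t>u}e_tp(t)|\le C|J|\sqrt\ell$. Expanding the square now gives
$$E_u(A_n-A_u)^2\le C|J|\sqrt n\,(1+|J|\sqrt\ell).$$
Take $M=C|J|(n\ell)^{1/4}$. ∎

### A.2. A lower bound for the design

Choose
$$\ell\sim\frac{n}{d^2\Lambda^{200}},\qquad r\sim\frac{\ell}{\Lambda^{6}},\qquad w\sim\frac{\sqrt\ell}{\Lambda},\qquad T=\Lambda^{11}\ell ,$$
with $\ell$, $r$ and $w$ multiples of $4G$, $G$ and $b$, respectively. A *window* is an interval $D=[kw,(k+2)w)$, $k\in\mathbb Z$. Put
$$\mathcal Q(f)=\sum_{D:\ \operatorname{dist}(D,I)\le1}\int_D(f-\bar f_D)^2 .$$

**Proposition A.2.** *Assume C.1, $2\le d\le n^\gamma$, and $b=n^{-\nu}$ with $0<\nu<1/2-\gamma$. Fix $q$. With probability tending to one, for all $i\le G$ and $g\in\mathcal S$,*
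$$\sum_{t\in\mathcal N_i}g_+(X_t)^2\ge\Lambda^{-18}\sqrt n\,\mathcal Q(g_1).$$

**Proof.** The numbers $\ell,r,w$ grow polynomially, and $b\sqrt\ell\ge1$. Fix $i$. Every exceptional event below that depends on $i$ is negligible.

*Step 1: variation within a window.* Let $\mathcal F$ be generated by $V$ and the values $W_{k\ell}$. Given $\mathcal F$, the paths in the blocks $(k\ell,(k+1)\ell]$ are independent across blocks and coordinates. Let $\mathcal T$ be the set of $t\in\mathcal N_i$ that lie in a complete block and satisfy $\ell/4\le t-k\ell<\ell/2$. For $t\in\mathcal T$, the variable $X_{tj}$ is conditionally normal with variance of order $\ell$. Write $\mu_{tj}=E(X_{tj}\mid\mathcal F)$.

Take a separate copy of the windows for each coordinate. For a window $D$ of coordinate $j$, put $p_t(D)=P(X_{tj}\in D\mid\mathcal F)$ if $\operatorname{dist}(D,\mu_{tj})\le\Lambda\sqrt\ell$. Otherwise put $p_t(D)=0$. The omitted probability is negligible.

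Let $\Delta_{tj}=g_j(X_{t+r,j})-g_j(X_{tj})$. We claim that, for every real $z$,
$$E\{(\Delta_{tj}-z)^2\mathbf 1(X_{tj},X_{t+r,j}\in D)\mid\mathcal F\}\ge c\Lambda^{-6}p_t(D)\operatorname{Var}_D(g_j). \tag{A.5}$$

Suppose that $p_t(D)>0$. The conditional density of $X_{tj}$ varies by a bounded factor over $D$. Put $\kappa=\mu_{t+r,j}-\mu_{tj}$, so that $|\kappa|\le C\Lambda\sqrt r=o(w)$. Given also $X_{tj}=x\in D$, the increment $X_{t+r,j}-x$ is normal. Its variance is of order $r$, and its mean is $\kappa+O(r|x-\mu_{tj}|/\ell)=\kappa+o(\sqrt r)$. The joint density is thus at least $cp_t(D)/(w\sqrt r)$ on
$$\{(x,y):x\in D,\ |y-x-\kappa|\le\sqrt r\}.$$

Cut $D$ into $\lceil4w/\sqrt r\rceil\le C\Lambda^2$ equal pieces, and let $J$ be the union of two consecutive pieces. One of $J+\kappa$ and $J-\kappa$ lies in $D$. Integrate over $J\times(J+\kappa)$ or $(J-\kappa)\times J$, accordingly. This bounds the left side of (A.5) below by $c\Lambda^{-2}p_t(D)\operatorname{Var}_J(g_j)$. By (A.4), $\operatorname{Var}_D(g_j)\le C\Lambda^4\max_J\operatorname{Var}_J(g_j)$. This proves (A.5).

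*Step 2: discarding times of high leverage.* The aim resembles that of the row reweighting in [5]. Here we must also make sure that no window of the first covariate near $I$ is emptied.

For $S\subset\mathcal T$, put
$$F_S(D)=\sum_{t\in S}p_t(D),\qquad\phi(x)=T\log(1+x/T).$$
Let $\Phi_1(S)$ be the sum of $\phi(F_S(D))$ over the windows of coordinate 1. Let $\Phi_-(S)$ be the corresponding sum over all other coordinates. Breaking ties by a fixed rule, choose
$$R\in\arg\max_{S\subset\mathcal T}\{|S|/8-\Phi_-(S)\},\qquad R'\in\arg\max_{S\subset R}\{|S|/4-\Phi_-(S)-\Phi_1(S)\}.$$

The set $R$ does not depend on $W_{\cdot1}$. At most $Cd\Lambda\sqrt n/w$ windows have positive mass. Comparing $R$ with $\mathcal T$ gives
$$|\mathcal T\setminus R|\le8\Phi_-(\mathcal T)\le Cd\Lambda^2\sqrt n\,T/w\le C\Lambda^{-86}n. \tag{A.6}$$
Optimality of $R$ also gives $\Phi_-(R)-\Phi_-(R')\le|R\setminus R'|/8$. Comparing $R'$ with $R$ in the second problem therefore yields
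$$|R\setminus R'|\le8\{\Phi_1(R)-\Phi_1(R')\}. \tag{A.7}$$
Write $F=F_{R'}$. Comparing $R'$ with $R'\setminus\{t\}$ and using concavity of $\phi$, we obtain
$$\sum_Dp_t(D)\frac{T}{T+F(D)}\le\frac14\qquad(t\in R'), \tag{A.8}$$
where the sum runs over all coordinates.

*Step 3: the first covariate keeps its mass.* In this step all windows belong to coordinate 1. Let $D^\circ$ be the middle quarter of $D$. Apply Lemma A.1(ii) to the middle half of $D$, with $e_t=\mathbf 1(t\in\mathcal T)-1/(4G)$. The distance $|X_{t1}-B_t|$ and the oscillation of $B$ over unit time intervals are $o(w)$. Hence
$$\#\{t\in\mathcal T:X_{t1}\in D\}\ge\frac1{4G}\int_{D^\circ}L-C\Lambda^{-48}w\sqrt n .$$
By Lemma A.1(i) and (A.6), at most $C\Lambda^{-41}w\sqrt n$ of these times lie outside $R$.

Given $\mathcal F$, the count over $R$ is a sum of independent block counts, each at most $\ell$. By the scalar Chernoff bound it is at most $2F_R(D)+\Lambda^2\ell$, outside a negligible event. Therefore, for all $D$,
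$$F_R(D)\ge c\Lambda^{-10}\int_{D^\circ}L-C\Lambda^{-41}w\sqrt n. \tag{A.9}$$

Call $D$ *rich* if $\int_{D^\circ}L\ge\Lambda^{-30}w\sqrt n$. Since $T\le C\Lambda^{-88}w\sqrt n$, we have $F_R(D)/T\to\infty$ uniformly over rich windows. Concavity gives $\phi(x)-\phi(y)\le(x-y)\phi(x)/x$ for $0\le y\le x$. Also $\sum_Dp_t(D)\le2$. So rich windows contribute $o(1)|R\setminus R'|$ to the right side of (A.7).

Now consider windows that have positive mass and are not rich. They lie within $C\Lambda\sqrt\ell$ of the range of $B$. For all but $C\Lambda^2$ of them, $D^\circ$ lies inside that range. In that case $0<L\le4\Lambda^{-30}\sqrt n$ on at least half of $D^\circ$. The sets $D^\circ$ are disjoint. By (A.2) and Markov's inequality, with probability tending to one there are at most $C\Lambda^{-29}\sqrt n/w$ such windows. Each has $\phi(F_R(D))\le CT\Lambda\le C\Lambda^{14}w^2$. Thus (A.7) gives
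$$|R\setminus R'|\le C\Lambda^{-15}w\sqrt n .$$

If $\operatorname{dist}(D,I)\le1$, then $\int_{D^\circ}L\ge w\sqrt n/\Lambda$. For these windows, (A.9) shows that
$$F(D)\ge F_R(D)-|R\setminus R'|\ge c\Lambda^{-11}w\sqrt n\ge T. \tag{A.10}$$

*Step 4: concentration.* Call a window of any coordinate *retained* if $F(D)\ge T$. Let $\chi_t$ indicate that, for every $j$, some retained window of coordinate $j$ contains both $X_{tj}$ and $X_{t+r,j}$. Define
$$\mathcal E(g)=\sum_j\sum_{D\text{ retained for }j}F(D)\operatorname{Var}_D(g_j),\qquad Q_k(g)=\sum_{t\in R'\cap\text{block }k}\chi_t\Big(\sum_j\Delta_{tj}\Big)^2 .$$

Two points at distance at most $w$ share a window. By (A.8), the windows that are not retained have total $p_t$-mass at most $1/2$. Hence $P(\chi_t=1\mid\mathcal F)\ge1/3$ for $t\in R'$.

The event $\chi_t=1$ is a product event, so conditioning on it preserves independence across $j$. The second moment of $\sum_j\Delta_{tj}$ is then at least the sum of the variances. A pair of points lies in at most two windows, so (A.5) gives
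$$\sum_kE(Q_k\mid\mathcal F)\ge c\Lambda^{-6}\mathcal E. \tag{A.11}$$

For an upper bound, let
$$H_t=\sum_j\sum_{D\text{ retained for }j}\mathbf 1(X_{tj}\in D)\,T/F(D).$$
Given $\mathcal F$, this is a sum over $j$ of independent variables in $[0,2]$. By (A.8), its mean is at most one. So $H_t>\Lambda^2$ has negligible conditional probability.

Call a block *good* if $H_t\le\Lambda^2$ at all its times in $R'$, and every $b$-cell in a retained window is visited at most $2\Lambda^2b\sqrt\ell$ times during the block. By Lemma A.1(i) and Markov's inequality, a bad block has negligible conditional probability, outside a negligible event in $\mathcal F$.

A polynomial $f$ of degree at most $q$ satisfies $\sup f^2\le Cb^{-1}\int f^2$ on a $b$-cell. In a good block, therefore,
$$\sum_{t\in\text{block}}\mathbf 1(X_{tj}\in D)\{g_j(X_{tj})-\overline{(g_j)}_D\}^2\le C\Lambda\ell\operatorname{Var}_D(g_j).$$
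When $\chi_t=1$, choose retained windows $D_j$ containing the respective pairs. Cauchy–Schwarz gives
$$\Big(\sum_j\Delta_{tj}\Big)^2\le\frac{H_t}{T}\sum_jF(D_j)\Delta_{tj}^2 .$$
Thus $Q_k\le C\Lambda^3(\ell/T)\mathcal E=C\Lambda^{-8}\mathcal E$ in a good block.

The same calculation gives $Q_k\le n^C\mathcal E$ in every block. So setting $Q_k=0$ in bad blocks changes only the constant in (A.11). It also shows that all $Q_k$ vanish on the null space of $\mathcal E$. Apply (A.3) on the quotient space, whose dimension is at most $n^C$. Outside a negligible event, for all $g$,
$$4\sum_{t\in\mathcal N_i}g_+(X_t)^2\ge\sum_kQ_k(g)\ge c\Lambda^{-6}\mathcal E(g)\ge c\Lambda^{-17}\sqrt n\,\mathcal Q(g_1).$$
The last inequality uses (A.10). ∎

### A.3. Hiding a trend in the nuisance components

In this subsection $\Lambda^{14}\le d\le n$. We redefine the time scale by
$$\iota=n\Lambda^{28}/d^2,\qquad\ell=\lceil\iota\rceil,\qquad\tau^2=\frac1{\iota(d-1)},\qquad\mathcal K=[1/n,\ell^{-1/2}].$$
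For $v\in\mathbb R^n$ define the quadratic forms
$$\Gamma_j(v)=\int_{\mathcal K}\Big|\sum_tv_te^{\mathrm ikX_{tj}}\Big|^2\frac{dk}k,\qquad\Omega(v)=\|v\|^2+\tau^2\sum_{j\ge2}\Gamma_j(v).$$
We use the same symbols for their matrices.

**Proposition A.3.** *Assume C.1 and let $y^\circ=(X_{t1}-1/2)_{t\le n}$. With probability tending to one,*
$$y^{\circ\top}\Omega^{-1}y^\circ\le C\Lambda^{37}n^2/d^2 .$$

**Proof.** Condition on $V$, and put $\bar\Gamma_j=E(\Gamma_j\mid V)$. We compare $\Gamma_j$ and $\bar\Gamma_j$ with one deterministic norm.

*Step 1: the norm.* Extend vectors by zero to $\mathbb Z$. Write $\langle v,y\rangle=\sum_tv_ty_t$, and let $\nabla$ be the first difference. An *$m$-atom* is a complex sequence $\psi$ with $\|\psi\|^2/m+m\|\nabla\psi\|^2\le1$. Let $N_0(v)$ be the supremum of $|\langle v,\psi\rangle|$ over all $m$-atoms with integer $m\in[\ell,2n]$. Put
$$N(v)=\max\{\sqrt\ell\|v\|,N_0(v)\},\qquad[y]^2=\sup_{u\ge1}u^{-1}\|y_{\cdot+u}-y\|^2+\|y\|^2/n .$$
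Then
$$|\langle v,y\rangle|\le C\Lambda[y]N(v). \tag{A.12}$$

To see this, let $A_m$ average $m$ consecutive terms. We have $\|y-A_my\|\le[y]\sqrt m$ and $\|\nabla A_my\|\le[y]/\sqrt m$. Telescope over $m=\ell,2\ell,\dots$, stopping at $m_*\in[n,2n)$. The term $y-A_\ell y$ contributes at most $[y]\sqrt\ell\|v\|$. Each $(A_m-A_{2m})y$, and also $A_{m_*}y$, is $C[y]$ times an atom. There are $O(\Lambda)$ terms.

*Step 2: a lower bound for $\bar\Gamma_j$.* Fix $j$ and drop it from $V$. Extend $V$ constantly outside $[0,n]$. Let $\psi$ be an $m$-atom, let $\bar V=A_mV$, and take $k$ with $1\le k(m\Lambda^5)^{1/2}\le2$. Such $k$ lie in $\mathcal K$. We have $|V-\bar V|\le\Lambda\sqrt m$ and $|\nabla\bar V|\le\Lambda/\sqrt m$. Write
$$\psi=e^{\mathrm ikV}y-\psi e,\qquad y=e^{-\mathrm ik\bar V}\psi,\qquad e_t=\exp\{\mathrm ik(V_t-\bar V_t)\}-1 .$$

Here $|e_t|\le2\Lambda^{-3/2}$ and $|e_{t+u}-e_t|\le4\Lambda^{-3/2}\sqrt{u/m}$. Also $\|\psi_{\cdot+u}-\psi\|^2\le\min(4m,u^2/m)\le2u$. It follows that $[\psi e]\le C\Lambda^{-3/2}$. By (A.12), $|\langle v,\psi e\rangle|\le C\Lambda^{-1/2}N(v)$.

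For the other term, $\|y\|^2\le m$ and $\|\nabla y\|^2\le C/m$. Put $\lambda=\exp(-\sigma^2k^2/2)$ and
$$P_k(v)=E\Big\{\Big|\sum_tv_te^{\mathrm ikX_{tj}}\Big|^2\Bigm|V\Big\}=\sum_{t,u}v_tv_ue^{\mathrm ik(V_t-V_u)}\lambda^{|t-u|}.$$
The inverse of the kernel $\lambda^{|t-u|}$ on $\mathbb Z$ has quadratic form $\{(1-\lambda)^2\|y\|^2+\lambda\|\nabla y\|^2\}/(1-\lambda^2)$. By Cauchy–Schwarz,
$$|\langle v,e^{\mathrm ikV}y\rangle|^2\le C(k^2\|y\|^2+k^{-2}\|\nabla y\|^2)P_k(v)\le C\Lambda^5P_k(v).$$
Some admissible $k$ has $P_k(v)\le\bar\Gamma_j(v)/\log2$. Hence
$$N_0\le C\Lambda^{5/2}\bar\Gamma_j^{1/2}+C\Lambda^{-1/2}N .$$
If $\iota>1$, then $\ell\le2\iota$. If $\iota\le1$, then $\ell=1$, and $N\le\sqrt5N_0$ because $v/(\sqrt5\|v\|)$ is a 1-atom. In either case we can absorb the last term. Averaging over $j\ge2$ gives
$$N(v)^2\le C\Lambda^5\Psi(v),\qquad\Psi(v)=\iota\|v\|^2+\frac1{d-1}\sum_{j\ge2}\bar\Gamma_j(v). \tag{A.13}$$

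*Step 3: an upper bound for $\Gamma_j$.* By duality, $\Gamma_j(v)^{1/2}$ is the supremum of $|\sum_tv_tf(X_{tj})|$ over functions
$$f(x)=\int_{\mathcal K}z(k)e^{\mathrm ikx}\frac{dk}k\qquad\text{with}\qquad\int_{\mathcal K}|z(k)|^2\frac{dk}k\le1 .$$
These satisfy $\|f\|_\infty^2\le\Lambda$ and, by Plancherel's identity, $\int|f'|^2\le2\pi\ell^{-1/2}$.

Let $\mathcal A_j$ be the event that coordinate $j$ satisfies (A.1) and visits each unit interval at most $C\Lambda^2\sqrt n$ times. Given $V$, it depends only on $W_{\cdot j}$. Its complement is negligible by Lemma A.1(i). On $\mathcal A_j$,
$$\sum_{t\le n-u}|f(X_{t+u,j})-f(X_{tj})|^2\le C\Lambda\sqrt u\sum_t\int_{|x-X_{tj}|\le C\Lambda\sqrt u}|f'|^2\le C\Lambda^4u\sqrt{n/\ell}.$$
Extension by zero adds at most $2u\Lambda$. So (A.12) and (A.13) give, on $\mathcal A_j$,
$$\Gamma_j\le C\Lambda^6\sqrt{n/\ell}\,N^2\le Cd\Lambda^{-3}\Psi .$$

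*Step 4: summing over coordinates.* The forms $\{\iota\|v\|^2+\Gamma_j(v)\mathbf 1_{\mathcal A_j}\}/(d-1)$, $j\ge2$, are independent given $V$. Each is at most $C\Lambda^{-3}\Psi$. Their expectations sum to at least $\Psi/2$, because $\Gamma_j(v)\le n\Lambda\|v\|^2$ always and $\iota\ge1/n$. By (A.3), outside a negligible event,
$$\iota\Omega\ge\Psi/4\ge c\Lambda^{-5}N^2 .$$
Finally, (A.1) gives $[y^\circ]^2\le C\Lambda^2n$. By (A.12), $\langle v,y^\circ\rangle^2\le C\Lambda^9n\iota\,\Omega(v)$ for every $v$. This is the assertion. ∎

### A.4. Proof of Theorem 3.1

By (A.4), $\operatorname{Var}_I(g_1)\le C|I|w^{-2}\mathcal Q(g_1)$. Since $w^{-2}\le\Lambda^Cd^2/n$, Proposition A.2 gives the lower bound.

For the upper bound take $g_1(x)=x-1/2$, so that $\operatorname{Var}_I(g_1)\ge cn/\Lambda^2$. If $d<\Lambda^{14}$, take the other components to be zero and use (A.1).

Otherwise put $v=\Omega^{-1}y^\circ$. Then $y_t^\circ-\sum_{j\ge2}f_j(X_{tj})=v_t$, where
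$$f_j(x)=\tau^2\sum_uv_u\int_{\mathcal K}\cos\{k(x-X_{uj})\}\frac{dk}k .$$
Proposition A.3 gives $\|v\|^2\le\Omega(v)\le C\Lambda^{37}n^2/d^2$. Moreover $|f_j^{(q+1)}|\le n^3\ell^{-(q+1)/2}$, with $\ell\ge n^{1-2\gamma}$. For large fixed $q$, each $-f_j$ is therefore uniformly within $n^{-2}$ of a piecewise polynomial $g_j$. This choice gives $\sum_tg_+(X_t)^2\le C\Lambda^{37}n^2/d^2$. ∎

### A.5. Proof of Theorem 3.2

It suffices to find two priors on C.2, each with a fixed $m_1$, that have two properties. The laws of the data must have total variation distance $o(1)$. The two functions $m_1$ must differ by at least $\Lambda^{-C}r_n$ somewhere on $I$, with probability tending to one. Indeed, an estimator cannot be close to both functions. A valid band contains both with probability at least $1-2\alpha-o(1)$ under either prior. We treat the two terms of $r_n$ separately.

For the first term, set all nuisance components to zero. Compare $m_1=0$ with $m_1(x)=ch^\beta\varphi\{(x-1/2)/h\}$, where $\varphi\ne0$ is smooth, has compact support and integrates to zero. By Lemma A.1(i), the Kullback–Leibler divergence given $X$ is at most $C\Lambda^2\sqrt n\,h^{2\beta+1}=o(1)$ with probability tending to one. The separation is of order $h^\beta$. This also settles the case $d<\Lambda^{14}$, where the first term dominates.

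For $d\ge\Lambda^{14}$, compare $m_1=0$ with $m_1(x)=\delta(x-1/2)$, where $\delta=\Lambda^{-19}d/n$. Under both priors, let $m_2,\dots,m_d$ be independent centered stationary Gaussian processes with covariance
$$\tau^2\int_{\mathcal K}\cos\{k(x-x')\}\frac{dk}k .$$
Given $X$, the response is normal with covariance $\Omega$ and mean $0$ or $\delta y^\circ$. By Proposition A.3, the divergence is $O(\Lambda^{-1})$ with probability tending to one. The separation is at least $\delta|I|/2\ge\Lambda^{-20}d/(2\sqrt n)$.

It remains to enforce C.2. Each nuisance process and all its derivatives have variance at most $\tau^2\Lambda$, and $\tau^2\le2\Lambda^{-28}$. Apply the Gaussian tail bound on a polynomially fine grid, and control the gaps by the $L^2$ norm of the next derivative. With probability tending to one, all derivatives of orders $0,\dots,\lceil\beta\rceil$ are then at most $\tau\Lambda^2=o(1)$ on $[-n,n]$, for all $j$. Multiply the processes by a smooth cutoff that is supported in $[-n,n]$ and equals one on $[-n+1,n-1]$. Then condition the priors on C.2. By (A.1), these changes alter the laws of the data by $o(1)$ in total variation. ∎

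### A.6. Proof of Theorem 3.3

*Step 1: the working model.* The process $Z$ satisfies C.1. This is immediate in case (a). In case (b), its covariance $\mathbf C-a^2\mathrm{Id}$ lies between $\sigma^2(t\wedge u)\otimes\mathrm{Id}$ and $\mathbf C$ for large $n$. This gives the decomposition and the increment bound. Also $\max_t|Z_{t1}-X_{t1}|=o_p(1)$.

Write $Y_t=\sum_jm_j^a(Z_{tj})+\eta_t$. In case (a), $\eta_t=\varepsilon_t$. In case (b),
$$\eta_t=\varepsilon_t+\sum_j\{m_j(Z_{tj}+aU_{tj})-m_j^a(Z_{tj})\}.$$
Given $Z$, the sum is centered and uncorrelated with $\varepsilon_t$. It is Lipschitz in $U_t$ with constant $a\sqrt d\le1$. In both cases the $\eta_t$ are therefore conditionally independent, centered and uniformly sub-Gaussian, with variance at least $c_0$.

We now condition on $Z$, on an event of probability tending to one on which Proposition A.2 and the occupation bounds hold. Write $I=I(Z)$.

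*Step 2: the weights.* For $x\in I$, some window $D$ contains $[x-h,x+h]$. Thus $|K_h*f(x)-\bar f_D|^2\le C\mathcal Q(f)/h$. Together with (A.4), this gives
$$\theta_x(f)^2\le C(h^{-1}+|I|w^{-2})\mathcal Q(f).$$
By Proposition A.2 and the Riesz representation theorem, (3) is solvable and
$$\|\omega_i(x)\|^2\le\Lambda^C\{(\sqrt nh)^{-1}+d^2/n\}\le\Lambda^{C'}r_n^2. \tag{A.14}$$

Under C.4 we have $a,b\le h$. In (3), let $g_1$ be the indicator of the cells that meet $[x-h,x+h]$, and let the other components vanish. Then $\theta_x(g_1)=1-O(h)$. By Lemma A.1(i), at most $C\Lambda^2\sqrt nh$ observations lie in these cells. Hence
$$\|\omega_i(x)\|^2\ge c/(\Lambda^2\sqrt nh). \tag{A.15}$$

*Step 3: the bias.* The choice of $K$ and Taylor's theorem give $|\theta_x(m_1^a)-m_1(x)|\le Ch^\beta$. Each $m_j^a$ is uniformly within $\epsilon_n$ of a piecewise polynomial. Here $\epsilon_n=Cb^\beta$ in case (a). In case (b), $|(m_j^a)^{(q+1)}|\le Ca^{-q}$ gives $\epsilon_n=Cb(b/a)^q$. In both cases, C.4 implies $\sqrt n\,d\epsilon_n\le Cn^{-c}$.

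By (3) and Cauchy–Schwarz, the conditional bias of $\hat m^{(i)}(x)$ is at most $C(h^\beta+\epsilon_n)+\|\omega_i(x)\|\sqrt n\,d\epsilon_n$. By (A.15), uniformly in $i$ and $x$,
$$\frac{\hat m^{(i)}(x)-m_1(x)}{s_i(x)}=\xi_i(x)+O(\Lambda^{-9}),\qquad\xi_i(x)=\frac{\sum_t\omega_{it}(x)\eta_t}{s_i(x)}. \tag{A.16}$$
Moving to the nearest grid point changes $m_1$ by at most $1/n$, which the remainder also absorbs.

*Step 4: the bootstrap.* The vectors $\xi_i$ are independent and centered. They have $p\le n^2$ uniformly sub-Gaussian coordinates. At each $x$, at least half of the groups have $s_i=\|\omega_i\|$, so $G^{-1}\sum_iE\xi_i(x)^2\ge c_0/2$. At least half have the smallest value of $s_i$, so $s/s_i\le2/\sqrt G$ for all $i$. By (A.16),
$$S:=\sup_I|\hat m_1-m_1|/s=\max_x\Big|G^{-1/2}\sum_i\xi_i(x)\Big|+O(\Lambda^{-4})=O_p(\Lambda^{1/2}).$$
It follows that $(\hat m^{(i)}-\hat m_1)/s_i=\xi_i+O_p(\Lambda^{-9/2})$ uniformly. Hoeffding's inequality for the signs gives
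$$S^*=\max_x\Big|G^{-1/2}\sum_i\zeta_i\xi_i(x)\Big|+O_p(\Lambda^{-4}).$$

We use three published bounds.

- Consider $G$ independent centered vectors in $\mathbb R^p$. In each coordinate, suppose that the average variance is bounded below, that the average absolute moments of orders three and four are at most $M$ and $M^2$, and that every summand satisfies $E\exp(|\cdot|/M)\le2$. Then their normalized sum and the normal vector with the same covariance differ on rectangles by at most $C\{M^2\log^7(pG)/G\}^{1/6}$ [4, Proposition 2.1].
- Consider two centered normal vectors whose variances are bounded above and below, and whose covariance entries differ by at most $\epsilon$. Their maxima have Kolmogorov distance at most $C\epsilon^{1/3}\{1\vee\log(p/\epsilon)\}^{2/3}$ [3, Theorem 2].
- Such a maximum falls in a given interval of length $\epsilon$ with probability at most $C\epsilon\{1\vee\log(p/\epsilon)\}^{1/2}$ [3, Corollary 1].

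Absolute values are handled by doubling the coordinates. Apply the first bound to the $\xi_i$ with $M=C$. With probability tending to one, $\max_{i,x}|\xi_i(x)|\le C\Lambda^{1/2}$. By Bernstein's inequality, with probability tending to one the entries of $G^{-1}\sum_i\xi_i\xi_i^\top$ are also within $C\Lambda^{-9/2}$ of their expectations. Given the data, apply the first bound to the $\zeta_i\xi_i$ with $M=C\Lambda^{1/2}$, and then apply the second bound. All errors tend to zero because $G\ge\Lambda^{10}$. The third bound removes the remainders of order $\Lambda^{-4}$.

Thus the law of $S$ and the bootstrap law of $S^*$ are within $o(1)$ and $o_p(1)$, respectively, of the same continuous law in Kolmogorov distance. Consequently $P(S\le c_\alpha^*)\to1-\alpha$ and $c_\alpha^*=O_p(\Lambda^{1/2})$. The bounds on the error and the width follow from (A.14). All constants are uniform over C.2 and C.3. ∎
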